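# Sharp limits on improving learning rates by tuning a fixed pseudo-Huber scale

Claude

*Autonomous unpublished manuscript*

**Abstract:** Learning rates for online kernel regression with the pseudo-Huber loss rest on a polynomial bound for the approximation error. S. Wang asked how the scale parameter $\sigma$ of the loss affects this error. We answer the question for outputs bounded by $M$ and scales that stay fixed as the sample grows. For every bounded Mercer kernel and every distribution, the scales at which the algorithm with bounded stepsizes can converge polynomially are either all scales or a countable union of compact sets of zero logarithmic capacity. Every such set occurs. The same dichotomy holds for the minimax rate over any class of distributions. Moreover, outside a set of zero capacity, the minimax exponent is the restriction of a superharmonic function of the complexified scale. On a compact range of finite scales, every superharmonic function occurs up to an additive constant. For $\sigma\le M$ and conditional densities that are uniformly Lipschitz and bounded below, the largest possible proportion of scales in $[\sigma/2,\sigma]$ whose minimax exponent exceeds $A\ge1$ times that of least squares is $\exp(-\Theta(A\sigma/M))$, up to a constant factor.

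**Keywords:** online learning; pseudo-Huber loss; approximation error; minimax lower bound; logarithmic capacity

**Mathematics Subject Classification:** 31A15, 41A25, 62G08, 68Q32

## 1. Introduction

Consider independent observations $(x_t,y_t)$, $t=1,\dots,T$, from a Borel probability measure $\rho$ on $X\times[-M,M]$, where $X\subset\mathbf R^d$. Write $\rho_X$ for its marginal and $\rho(\cdot|x)$ for its conditional laws. Let $K$ be a Mercer kernel with $\kappa^2=\sup_xK(x,x)<\infty$, let $\mathcal H_K$ be its reproducing kernel Hilbert space, and put $K_x=K(x,\cdot)$.

The pseudo-Huber loss with scale $\sigma>0$ and its derivative are
$$V_\sigma(y)=\sigma^2\Big(\sqrt{1+y^2/\sigma^2}-1\Big),\qquad \psi_\sigma(y)=\frac{y}{\sqrt{1+y^2/\sigma^2}}.$$
The limit $V_\infty(y)=y^2/2$ is the least squares loss. Put $\mathcal E_\sigma(f)=\int V_\sigma(y-f(x))\,d\rho$, and let $f_\sigma$ be its pointwise minimizer.

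Following work of Sheng and Zhu [1] on this loss, Wang [2] studied the online algorithm
$$f_1=0,\qquad f_{t+1}=(1-\lambda\eta_t)f_t+\eta_t\,\psi_\sigma(y_t-f_t(x_t))K_{x_t}.\tag{1.1}$$
The learning rates in [2] assume that, for some $0<\beta\le1$,
$$\mathcal K(f_\sigma,\lambda):=\inf_{g\in\mathcal H_K}\Big\{\mathcal E_\sigma(g)-\mathcal E_\sigma(f_\sigma)+\frac\lambda2\|g\|_K^2\Big\}=O(\lambda^\beta),\qquad\lambda\to0^+.\tag{1.2}$$
That paper argues that adjusting $\sigma$ improves convergence. It ends by asking how $\sigma$ influences the approximation error (1.2).

When the noise is asymmetric and depends on $x$, the target $f_\sigma$ changes with $\sigma$, and so may its smoothness. The sharp analyses of robust kernel methods that we know work in settings where this change plays no role. One line of work assumes that the conditional mean is smooth and lets $\sigma$ grow with $T$ [3–5]. Another fixes the loss and takes the noise independent of $x$ [6], so that the targets differ only by constants.

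In this paper we determine how the rate exponent can depend on a fixed scale. The dependence is rigid. For example, polynomial rates on a set of scales of positive length force polynomial rates at every scale. We also construct distributions that attain the limits we prove, with lower bounds valid for all estimators.

Section 2 states the results and Section 3 proves them. Section 4 relates them to earlier work, and Section 5 lists what remains open.

We write $a\asymp b$ if $a/b$ lies between two positive constants, and $|E|$ for outer Lebesgue measure. Superharmonic functions may be identically $+\infty$. The right half-plane is denoted by $\mathbb H$.

## 2. The main results

We measure convergence by three exponents. The first two are defined for a kernel $K$, a distribution $\rho$ and $0<\sigma<\infty$.

- The *approximation exponent* $\beta(\sigma)$ is the supremum of the $b\in[0,1]$ with $\mathcal K(f_\sigma,\lambda)=O(\lambda^b)$.
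- The *online exponent* $r(\sigma)$ is the supremum of the $b\in[0,1]$ for which (1.1) can be tuned to give $\mathbb E[\mathcal E_\sigma(f_{T+1})-\mathcal E_\sigma(f_\sigma)]=O(T^{-b})$. We allow all deterministic $\lambda\ge0$ and $\eta_t\in[0,1]$ with $\lambda\eta_t\le1$. They may depend on $T$, $\sigma$, $K$ and $\rho$.

The third is defined for a nonempty class $\mathcal P$ of distributions on $X\times[-M,M]$ and $0<\sigma\le\infty$.

- The *minimax exponent* $\gamma(\sigma)\in[0,\infty]$ is the supremum of the $b\ge0$ with
$$R_T(\sigma):=\inf_{\hat f}\sup_{\rho\in\mathcal P}\mathbb E\big[\mathcal E_\sigma(\hat f)-\mathcal E_\sigma(f_\sigma)\big]=O(T^{-b}),$$
where $\hat f$ ranges over all measurable estimators based on $T$ observations.

A set of scales is called *polar* if its image under $\sigma\mapsto M/\sigma$ lies in a Borel set of zero logarithmic capacity. Countable sets are polar, and polar sets have Hausdorff dimension zero.

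### 2.1. The dependence of the exponents on the scale

The first theorem needs no assumption on the distributions beyond bounded outputs. Let $\Sigma=\{s\in\mathbf C:|\operatorname{Im}s|<1/40\}$.

**Theorem 2.1.** *(i) For every class $\mathcal P$ there is a superharmonic $u:\Sigma\to[0,\infty]$ such that $\gamma(\sigma)\ge u(M/\sigma)$ for all $\sigma\in(0,\infty]$, with equality outside a polar set.*

*(ii) For every $K$ and $\rho$ there is a superharmonic $u:\Sigma\to[0,1]$ such that $\beta(\sigma)\ge\frac12u(M/\sigma)$ for all $\sigma\in(0,\infty)$, and $\beta(\sigma)\le u(M/\sigma)$ outside a polar set. Moreover, $\beta/3\le r\le3\beta$ everywhere.*

For the converse, put
$$w(\sigma)=\sqrt{1+M^2/\sigma^2}\in[1,\infty).$$
Call $\rho$ *$L$-regular* if, for every $x$, the conditional law of $y/M$ has a density on $[-1,1]$ that is $L$-Lipschitz and at least $1/L$.

**Theorem 2.2.** *Let $u:\mathbb H\to[0,\infty]$ be superharmonic, and let $E\subset(0,\infty]$ be a countable union of compact polar sets. Put $U(\sigma)=\infty$ on $E$ and $U(\sigma)=u(w(\sigma))$ elsewhere. Take $X=[0,1]$ and $K(x,x')=\min(x,x')$. There is a class $\mathcal P$ of $4$-regular distributions with uniform marginal such that*
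$$\gamma(\sigma)=2U(\sigma)\qquad(0<\sigma\le\infty)$$
*and, for every $\rho\in\mathcal P$,*
$$\beta(\sigma)=\min\{1,U(\sigma)\}\qquad(0<\sigma<\infty).$$
*Moreover, $f_\sigma\in\mathcal H_K$ whenever $U(\sigma)>1$.*

Together the theorems give two characterizations. From now on $\theta$ denotes any one of $\beta,r,\gamma$, and $S$ denotes the interval of scales on which it is defined.

**Corollary 2.1.** *A set $E\subset S$ equals $\{\sigma:\theta(\sigma)>0\}$ for some kernel and distribution (for $\theta=\gamma$, some class) if and only if $E=S$ or $E$ is a countable union of compact polar sets.*

**Corollary 2.2.** *Let $J\subset(0,\infty)$ be a compact interval and $F:J\to(-\infty,\infty]$. The following are equivalent.*

*(a) For some class $\mathcal P$ and some real constant $c$, we have $\gamma=F+c$ on $J$ outside a polar set.*

*(b) Outside a polar set, $F$ is the restriction of a function superharmonic in a complex neighborhood of $J$.*

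**Remark 1.** Take $u=0$ and let $E$ be the positive rationals. At every rational scale the target lies in $\mathcal H_K$, and (1.1) converges polynomially. At every irrational scale, and for least squares, no estimator has a polynomial rate over $\mathcal P$.

**Remark 2.** For $\varepsilon>0$, the choice $u(w)=\varepsilon\operatorname{Re}w$ gives
$$\gamma(\sigma)=2\varepsilon\sqrt{1+M^2/\sigma^2}.$$
Least squares then has minimax exponent $2\varepsilon$, while $f_\sigma\in\mathcal H_K$ for every $\sigma\le\varepsilon M$. The choice $u(w)=\operatorname{Re}(1/w)$ shows that a small scale can be harmful to the same degree.

### 2.2. The largest possible improvement

Suppose a reference scale $\tau$ is replaced by a smaller scale of order $\sigma$. For $0<\sigma\le M$, $\tau\in S$ with $\tau\ge\sigma$, and $A\ge1$, define
$$S_A=\{\sigma'\in[\sigma/2,\sigma]:\theta(\sigma')>A\,\theta(\tau)\},\qquad q=\frac{\sigma}{\min\{\tau,M\}}.$$
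The case $\theta=\gamma$, $\tau=\infty$ is the comparison with least squares.

**Theorem 2.3.** *(i) If the distributions are $L$-regular, then*
$$|S_A|\le C\sigma\,e^{-cAq},$$
*where $c,C>0$ depend only on $L$.*

*(ii) For arbitrary distributions, the same bound holds with constants depending only on $M/\sigma$.*

*(iii) For all such $\sigma,\tau,A$, one of the classes in Theorem 2.2 satisfies, for each of the three exponents,*
$$|S_A|\ge\frac\sigma2\,e^{-18Aq}.$$

**Remark 3.** For regular distributions, a typical scale near $\sigma$ can therefore multiply the exponent by a factor of order $\min\{\tau,M\}/\sigma$, and by no more. Larger factors are possible only on exponentially small sets of scales.

## 3. Proofs

Dividing $y$, $f$ and $\sigma$ by $M$ preserves (1.1) and all three exponents, so we assume $M=1$. We use the following classical facts from [7, Chapters 3–5].

**(P1)** If $v_n\le0$ are subharmonic on a domain, the upper semicontinuous regularization of $\limsup v_n$ is subharmonic (possibly $\equiv-\infty$). It equals $\limsup v_n$ outside a polar set. This is the Brelot–Cartan theorem.

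**(P2)** A nonnegative superharmonic function $u\not\equiv\infty$ on $\mathbb H$ has the form $H+\int\mathcal G(\cdot,\xi)\,d\nu(\xi)$. Here $H\ge0$ is harmonic, $\nu$ is a positive Radon measure, and $\mathcal G(w,\xi)=\log|(w+\bar\xi)/(w-\xi)|$.

**(P3)** For a nonempty compact polar set $F$ and $\varepsilon>0$, there is a monic polynomial $\Pi$ of some degree $N\ge1$, with all zeros in $F$, such that $\max_F|\Pi|\le\varepsilon^N$. Lipschitz images of $F$ are polar.

For a probability measure $\mu$ on $[-1,1]$ and $s=1/\sigma\ge0$, let $m_s(\mu)\in[-1,1]$ be the zero of $m\mapsto\int\psi_\sigma(y-m)\,d\mu(y)$. Thus $f_\sigma(x)=m_{1/\sigma}(\rho(\cdot|x))$.

**Lemma 3.1.** *(i) For every $\mu$, the function $s\mapsto m_s(\mu)$ extends holomorphically to $\Sigma$, with $|m_s(\mu)|\le3$.*

*(ii) For each $L$ there is $R_0\ge2$ with the following property. If $\mu$ has an $L$-Lipschitz density $p\ge1/L$ on $[-1,1]$, the same conclusion holds on*
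$$\Omega_L=\Sigma\cup\{s:\operatorname{Re}s>\max(R_0,|s|^{1/2})\}.$$

*Proof.* (i) Put $\psi=\psi_1$ and $\varepsilon=1/40$. For real $t$ and complex $|\Delta|\le3\varepsilon$,
$$\frac{\psi'(t+\Delta)}{\psi'(t)}=\Big(1+\frac\Delta{t+i}\Big)^{-3/2}\Big(1+\frac\Delta{t-i}\Big)^{-3/2}.$$
This differs from $1$ by at most $(1-3\varepsilon)^{-3}-1<0.3$. Hence
$$|\psi(t+\Delta)-\psi(t)-\psi'(t)\Delta|\le0.3\,\psi'(t)|\Delta|.\tag{3.1}$$

Let $F(v,s)=\int\psi(sy-v)\,d\mu(y)$. Fix a real $s_0$ and let $v_0$ be the real zero of $F(\cdot,s_0)$, so that $|v_0|\le|s_0|$. Put $D=\int\psi'(s_0y-v_0)\,d\mu>0$. If $|s-s_0|<\varepsilon$ and $|v-v_0|=2\varepsilon$, then (3.1) gives
$$|F(v,s)+D(v-v_0)|\le\varepsilon D+0.9\,\varepsilon D<D|v-v_0|.$$
By Rouché's theorem, $F(\cdot,s)$ has exactly one zero $v(s)$ with $|v(s)-v_0|<2\varepsilon$. This zero is simple, holomorphic in $s$, and real for real $s$.

The functions obtained from overlapping discs agree on a real interval, so they define one holomorphic function on $\Sigma$. We have $v(0)=0$, and $v(s)/s=m_s(\mu)$ for $s>0$. The bound $|v(s)|\le|s|+2\varepsilon$ gives $|v(s)/s|\le3$ for $|s|\ge\varepsilon$. The Schwarz lemma gives $|v(s)/s|\le2$ for $|s|<\varepsilon$.

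(ii) All constants in this part depend only on $L$. Translate $\mu$ so that its median is $0$. Its support becomes $[-a,b]$, with $a,b\ge1/(1+4L)$ because $p\le\frac12+2L$.

Let $\operatorname{Re}s>\max(R_0,|s|^{1/2})$ and $\sigma=1/s$. Then $|\sigma|<1/R_0$ and $\operatorname{Re}\sigma>|\sigma|^{3/2}$. For complex $|m|\le\frac12\operatorname{Re}\sigma$, define with principal square roots
$$W(y)=\sqrt{\sigma+i(y-m)}\,\sqrt{\sigma-i(y-m)},\qquad\Phi(m,\sigma)=\int_{-a}^bW'(y)p(y)\,dy.$$
Both radicands have positive real part. Thus $\Phi$ is holomorphic, $\operatorname{Re}W>0$, and $W'=(y-m)/W$. For real $m$ and $\sigma$ we have $W'(y)=\psi_\sigma(y-m)/\sigma$.

For $|y|\ge4|\sigma|$, we have $W=\operatorname{sgn}(y)(y-m)\sqrt{1+\sigma^2/(y-m)^2}$. Hence
$$W(y)=|y|-m\operatorname{sgn}y+O(|\sigma|^2/|y|),\qquad W'(y)=\operatorname{sgn}y+O(|\sigma|^2/y^2).$$
For $|y|\le4|\sigma|$, one radicand has modulus at least $|\sigma|$, since their sum is $2\sigma$. Therefore
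$$|W'(y)|\le5|\sigma|^{1/2}\sum_\pm|\sigma\pm i(y-m)|^{-1/2},$$
and the integral of $|W'|$ over this range is $O(|\sigma|)$.

Now use $\int\operatorname{sgn}(y)p(y)\,dy=0$ and $|p(y)-p(0)|\le L|y|$. For large $R_0$ we obtain
$$\begin{aligned}\Phi(m,\sigma)&=p(0)\big[W(y)-|y|\big]_{-a}^b+O\Big(\int_{-a}^b|y|\,|W'(y)-\operatorname{sgn}y|\,dy\Big)\\&=-2p(0)m+O\big(|\sigma|^2\log(1/|\sigma|)\big).\end{aligned}$$
On the circle $|m|=\frac12\operatorname{Re}\sigma$, the first term has modulus at least $|\sigma|^{3/2}/L$. It dominates the error once $R_0$ is large. Rouché's theorem gives a unique zero inside the circle, which is holomorphic in $\sigma$ and real for real $\sigma$. After undoing the translation, it is bounded by $2$ and agrees with the extension in (i) on the connected overlap of the two regions. □

Let $\mathcal M$ be the set of all probability measures on $[-1,1]$, and let $\Omega=\Sigma$. In the $L$-regular case, let $\mathcal M$ instead be the set of measures in Lemma 3.1(ii), and let $\Omega=\Omega_L$. Let $\mathcal B$ be the Banach space of bounded, weakly continuous complex functions on $\mathcal M$, with the supremum norm.

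For $s\ge0$, the function $m_s$ is weakly continuous in $\mu$. Vitali's theorem extends this to all $s\in\Omega$. By the uniform bound and Cauchy's estimates, $s\mapsto m_s$ is a holomorphic map from $\Omega$ to $\mathcal B$.

**Lemma 3.2.** *Let $N_n$ be seminorms on $\mathcal B$ with $N_n\le\|\cdot\|_{\mathcal B}$, and put*
$$a(s)=\liminf_{n\to\infty}\frac{-2\log N_n(m_s)}{\log n}.\tag{3.2}$$
*There is a superharmonic $u:\Omega\to[0,\infty]$ with $a\ge u$ everywhere and $a=u$ outside a polar set. The set $\{a>0\}$ is a countable union of compact sets.*

*Proof.* The function $s\mapsto N_n(m_s)$ is continuous. Given $s_0$, the Hahn–Banach theorem provides a linear functional $\ell$ with $|\ell|\le N_n$ and $\ell(m_{s_0})=N_n(m_{s_0})$. Since $\ell(m_s)$ is holomorphic, $\log N_n(m_s)$ satisfies the submean inequality at $s_0$. It is therefore subharmonic.

The first claim follows by applying (P1) to $2\log(N_n(m_s)/3)/\log n\le0$. For the second, note that
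$$\{a>0\}=\bigcup_k\bigcap_{n\ge k}\{s\in\Omega:N_n(m_s)\le n^{-1/k}\},$$
and each intersection is closed in $\Omega$. □

For $\varphi\in\mathcal B$, write $\varphi_\rho(x)=\varphi(\rho(\cdot|x))$. Allowing complex estimators and complexifying $\mathcal H_K$, define
$$N_n^{\mathcal P}(\varphi)=\inf_{\hat f}\sup_{\rho\in\mathcal P}\Big(\mathbb E\|\hat f-\varphi_\rho\|_{L^2(\rho_X)}^2\Big)^{1/2},\qquad N_n^K(\varphi)=\inf_{g\in\mathcal H_K}\Big\{\|\varphi_\rho-g\|_{L^1(\rho_X)}+\frac{\|g\|_K}{\sqrt n}\Big\},$$
where $\hat f$ uses $n$ observations. Both are seminorms, because estimators and approximants can be added and multiplied by scalars. Taking $\hat f=0$ or $g=0$ shows that both are at most $\|\varphi\|_{\mathcal B}$. Let $a^{\mathcal P}$ and $a^K$ be their exponents (3.2).

**Lemma 3.3.** *With $s=1/\sigma$, we have $\gamma(\sigma)=a^{\mathcal P}(s)$. For $\sigma<\infty$,*
$$\tfrac12\min\{1,a^K(s)\}\le\beta(\sigma)\le\min\{1,a^K(s)\},\qquad\beta(\sigma)/3\le r(\sigma)\le3\beta(\sigma).$$

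*Proof.* Put $d(x)=|f(x)-f_\sigma(x)|$. We have $0<V_\sigma''\le1$ and $|V_\sigma'|\le\sigma$, and $V_\sigma''$ is bounded below on $[-3,3]$. Taylor's formula and convexity give
$$c_\sigma\int\min(d^2,d)\,d\rho_X\le\mathcal E_\sigma(f)-\mathcal E_\sigma(f_\sigma)\le\int\min(d^2/2,\sigma d)\,d\rho_X\tag{3.3}$$
for some $c_\sigma>0$. Since $f_\sigma$ is real, complex estimators and approximants can be replaced by their real parts. Clipping an estimator to $[-1,1]$ increases neither its risk nor its $L^2$ error. Thus $R_T(\sigma)\asymp N_T^{\mathcal P}(m_s)^2$, which proves the first claim.

*Comparison of $\beta$ and $a^K$.* Let $0\le b\le1$. If $\mathcal K(f_\sigma,1/n)=O(n^{-b})$, then by (3.3) its minimizer $g$ satisfies
$$\|f_\sigma-g\|_{L^1}+n^{-1/2}\|g\|_K=O(n^{-b/2}).$$
Hence $a^K(s)\ge b$. Conversely, if $N_n^K(m_s)=O(n^{-b/2})$, then (3.3) gives $\mathcal K(f_\sigma,1/n)=O(n^{-b/2})$. Since $\mathcal K$ is monotone in $\lambda$, we get $\beta(\sigma)\ge b/2$.

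*The bound $r\le3\beta$.* Every allowed tuning gives $\|f_{T+1}\|_K\le\kappa\sigma T$. If its expected excess risk is $O(T^{-b})$ with $b\le1$, taking $g=f_{T+1}$ in (1.2) gives $\mathcal K(f_\sigma,T^{-3})=O(T^{-b})$. So $\beta(\sigma)\ge b/3$.

*The bound $r\ge\beta/3$.* We follow [2, Lemmas 3.1 and 3.4]. Let $f_\lambda^\sigma$ be the minimizer in (1.2); it satisfies $\|f_\lambda^\sigma\|_K^2\le2\sigma/\lambda$. By induction $\|f_t\|_K\le\kappa\sigma/\lambda$, so every stochastic gradient has norm at most $2\kappa\sigma$. For a constant stepsize $\eta$, strong convexity gives
$$\mathbb E\|f_{t+1}-f_\lambda^\sigma\|_K^2\le(1-\lambda\eta)\,\mathbb E\|f_t-f_\lambda^\sigma\|_K^2+4\kappa^2\sigma^2\eta^2.$$
With $\lambda=T^{-1/3}$ and $\eta=T^{-2/3}\log T$, this yields $\mathbb E\|f_{T+1}-f_\lambda^\sigma\|_K^2=O(T^{-1/3}\log T)$. The gradient of the regularized risk is $(\kappa^2+\lambda)$-Lipschitz and vanishes at $f_\lambda^\sigma$. Therefore
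$$\mathbb E[\mathcal E_\sigma(f_{T+1})-\mathcal E_\sigma(f_\sigma)]\le\mathcal K(f_\sigma,T^{-1/3})+O(T^{-1/3}\log T).\qquad\square$$

The next two lemmas prepare the examples. We use the variable $z$ in the unit disc defined by $w=(1+z)/(1-z)$. The scales $\sigma\in(0,\infty]$ correspond to $z\in[0,1)$, with
$$\sigma^{-2}=4z/(1-z)^2.\tag{3.4}$$

Let $\mathcal C$ be the set of functions $-d^{-1}\log|B(z)|$ on $[0,1)$. Here $d$ is a positive integer, and $B$ is holomorphic near the closed unit disc, real on $[-1,1]$, and bounded by $1$ on the disc. The set $\mathcal C$ is closed under sums and positive rational multiples.

**Lemma 3.4.** *Let $u:\mathbb H\to[0,\infty]$ be superharmonic, and let $E'\subset[0,1)$ be a countable union of compact polar sets. There are $u_k\in\mathcal C$ such that $u_k(z)\to\infty$ on $E'$ and $\liminf_ku_k(z)=u\big(\frac{1+z}{1-z}\big)$ on $[0,1)\setminus E'$.*

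*Proof.* We construct one sequence that converges to $u$ at every point, and another that proves the lemma for $u=0$. Their sum has the required properties.

*The first sequence.* If $u\equiv\infty$, take the constants $k$. Otherwise use (P2). On the real diameter, $H$ equals a holomorphic function $\tilde H(z)$ that is real there and has nonnegative real part on the disc. Indeed, write $H=\operatorname{Re}H_1$ and take $\tilde H(z)=\frac12\big(H_1(z)+\overline{H_1(\bar z)}\big)$. The choices $B(z)=\exp(-\tilde H((1-1/k)z))$ give members of $\mathcal C$ converging to $H$.

For real $w\ge1$ and $\xi=a+it\in\mathbb H$, put
$$\mathcal G_k(w,\xi)=-\frac12\log\frac{(w-a)^2+t^2+1/k}{(w+a)^2+t^2+1/k}.$$
As a function of $z$, the fraction is a real Blaschke product of degree two. So $\mathcal G_k(\cdot,\xi)\in\mathcal C$. Also $\mathcal G_k\uparrow\mathcal G$. For compact sets $\Delta_k\uparrow\mathbb H$, monotone convergence gives $\int_{\Delta_k}\mathcal G_k\,d\nu\to\int\mathcal G\,d\nu$ at every $w\ge1$. Since $\mathcal G_k$ is continuous on $[1,k]\times\Delta_k$, a finite sum with positive rational weights approximates the $k$th integral within $1/k$ on $[1,k]$. These sums lie in $\mathcal C$.

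*The second sequence.* If $E'$ is empty, take $0$. Otherwise write $E'$ as the union of increasing compact polar sets $E_i$, with $E_0=\emptyset$. Each $E_i$ has empty interior. So each component of $\mathbf R\setminus E_{i-1}$ can be cut into countably many compact intervals with endpoints outside $E_i$. It follows that $E'$ is a *disjoint* union of compact polar sets $F_1,F_2,\dots$, with $F_1\ne\emptyset$.

Put $G_k=F_1\cup\dots\cup F_k$. Choose $\delta_k\downarrow0$ in $(0,1)$ so that $2\delta_k$ is less than the distance between any two nonempty sets among $F_1,\dots,F_{k+1}$. Choose a rational $c_k>0$ with $c_k\log(2/\delta_k)\le1/k$. Apply (P3) to $G_k$ with $\varepsilon=e^{-k/c_k}$, and put
$$v_k=-\frac{c_k}N\log|2^{-N}\Pi|\in\mathcal C.$$
Then $v_k\ge k$ on $G_k$, and $v_k(z)\le1/k$ whenever $\operatorname{dist}(z,G_k)\ge\delta_k$. In particular, $v_k\to\infty$ on $E'$.

Suppose $\operatorname{dist}(z,G_k)<\delta_k$ for all large $k$, and choose $i_k\le k$ with $\operatorname{dist}(z,F_{i_k})<\delta_k$. The separation condition forces $i_{k+1}=i_k$, so $z$ belongs to one of the $F_i$. Hence $\liminf v_k=0$ outside $E'$. □

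**Lemma 3.5.** *Let $B$ be as in the definition of $\mathcal C$. There is $C_B\ge1$ such that, for every $n\ge1$, some odd real function $h$ on $[-1,1]$ satisfies $\|h\|_\infty+\operatorname{Lip}(h)\le C_Bn^4$ and*
$$\int_{-1}^1\psi_\sigma(y)h(y)\,dy=(1-z)^3B(z)^n\qquad(0<\sigma\le\infty).$$

*Proof.* By (3.4) and the generating function of the Legendre polynomials $P_j$,
$$\psi_\sigma(y)=\frac{(1-z)y}{\sqrt{1-2z(1-2y^2)+z^2}}=(1-z)\,y\sum_{j\ge0}P_j(1-2y^2)z^j.$$
Write $Q(z)=(1-z)^2B(z)^n=\sum_jQ_jz^j$, and set
$$h(y)=\operatorname{sgn}(y)\sum_{j\ge0}(2j+1)Q_jP_j(1-2y^2).$$
The integral identity follows from
$$\int_{-1}^1|y|P_i(1-2y^2)P_j(1-2y^2)\,dy=\frac{\delta_{ij}}{2j+1}.$$
There is no jump at zero, since $h(0+)=2Q'(1)+Q(1)=0$. On $[-1,1]$ we have $|P_j|\le1$ and $|P_j'|\le j(j+1)/2$. The Cauchy–Schwarz inequality and Parseval's identity now give
$$\|h\|_\infty+\operatorname{Lip}(h)\le C\sum_j(j+1)^3|Q_j|\le C'\max_{i\le4}\max_{|z|=1}|Q^{(i)}(z)|\le C_Bn^4.$$
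The last step uses $|B|\le1$. □

The last lemma is a standard comparison with a Green potential.

**Lemma 3.6.** *Let $u\ge0$ be superharmonic on $\mathbb H$, and let $0<x_1\le x_2$ and $A>0$. Then*
$$|\{x\in[x_1,x_2]:u(x)>Au(x_1)\}|\le11x_2\,e^{-2Ax_1/x_2}.$$

*Proof.* The set is empty unless $0<u(x_1)<\infty$. Let $F$ be a compact subset of it with $|F|>0$, and put $v(\zeta)=|F|^{-1}\int_F\mathcal G(\zeta,x)\,dx$. This function is continuous, is harmonic off $F$, and vanishes on $\partial\mathbb H$ and at infinity. On $F$,
$$v\le\log(2x_2)+1+\log(2/|F|)\le\Lambda:=\log(11x_2/|F|).$$
The minimum principle gives $u\ge Au(x_1)v/\Lambda$ on $\mathbb H$. Since $\mathcal G(x_1,x)\ge2x_1/x_2$ for $x\in F$, evaluation at $x_1$ yields $\Lambda\ge2Ax_1/x_2$. Take the supremum over $F$. □

### 3.1. Proof of Theorem 2.1

*Proof.* For (i), apply Lemma 3.2 to $N_n^{\mathcal P}$ and use Lemma 3.3. For (ii), apply it to $N_n^K$, replace $u$ by the superharmonic function $\min(1,u)$, and use Lemma 3.3 again. For $L$-regular distributions, the same argument gives functions $u$ that are superharmonic on $\Omega_L$. □

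### 3.2. Proof of Theorem 2.2

*Proof.* **Step 1: the distributions.** Apply Lemma 3.4 to the image of $E$ in the variable $z$, and write $u_k=-d_k^{-1}\log|B_k|$. Choose integers $n_k$ so large that $j_k=\lceil n_kd_k/\log2\rceil$ satisfies
$$j_k\ge k^2,\qquad\log(4C_{B_k}n_k^4)\le j_k/k.$$
Put $\ell_k=2^{-j_k}$. Let $h_k$ be the function of Lemma 3.5 for $(B_k,n_k)$, divided by $4C_{B_k}n_k^4$. Then $\|h_k\|_\infty+\operatorname{Lip}(h_k)\le1/4$.

For each fixed $\sigma$, the numbers $\alpha_k=\int\psi_\sigma h_k\,dy$ satisfy $\log|\alpha_k|/\log\ell_k=(1+o(1))u_k(z)+o(1)$. Hence
$$\liminf_{k\to\infty}\frac{\log|\alpha_k|}{\log\ell_k}=U(\sigma),\qquad2^{-k}=\ell_k^{o(1)}.\tag{3.5}$$

Divide $X_k=(2^{-k},2^{1-k}]$ into cells $I$ of length $\ell_k$. Let $\phi_I$ be the symmetric tent function of height $1$ supported on $I$. For any choice of signs $\omega_I\in\{-1,1\}$, let $x$ be uniform on $[0,1]$ and let $y$ have conditional density
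$$p_\omega(y|x)=\frac12\Big[1+\omega_I\phi_I(x)\Big(h_k(y)+\frac14\cos\pi y\Big)\Big],\qquad x\in I\subset X_k.$$
At $x=0$ use the uniform density. These densities are at least $1/4$ and are $1$-Lipschitz in $y$. Let $\mathcal P$ be the class of all these distributions. It does not depend on $\sigma$.

**Step 2: the targets.** Fix $\sigma$. Constants below may depend on $\sigma$, but not on $k$. On $I\subset X_k$ we have $f_\sigma=\Theta_k(\omega_I\phi_I)$, where $\Theta_k(t)$ is the zero in $m$ of
$$\Phi_k(m,t)=\int_{-1}^1\psi_\sigma(y-m)\Big[1+t\Big(h_k(y)+\frac14\cos\pi y\Big)\Big]dy.$$
By parity, $\Phi_k(0,t)=t\alpha_k$. For $|m|,|t|\le1$ we have $-\partial_m\Phi_k\asymp1$ and $|\partial_t\Phi_k|\le|\alpha_k|+|m|$. Thus $\Theta_k(t)$ has the sign of $t\alpha_k$, and
$$c|t\alpha_k|\le|\Theta_k(t)|\le C|t\alpha_k|,\qquad|\Theta_k'(t)|\le C|\alpha_k|.\tag{3.6}$$

**Step 3: the approximation exponent.** The space $\mathcal H_K$ consists of the absolutely continuous $g$ with $g(0)=0$ and $\|g\|_K=\|g'\|_{L^2}<\infty$.

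Let $0<b<U(\sigma)$ with $b\le1$. By (3.5), $|\alpha_k|\le C\ell_k^b$. Let $g=f_\sigma$ on those $X_k$ with $\ell_k^2\ge\lambda$, and $g=0$ elsewhere. Since $f_\sigma$ vanishes at the endpoints of the cells, $g\in\mathcal H_K$. By (3.3) and (3.6),
$$\mathcal K(f_\sigma,\lambda)\le C\sum_k2^{-k}\alpha_k^2\min(1,\lambda/\ell_k^2)\le C'\lambda^b.$$
So $\beta(\sigma)\ge\min\{1,U(\sigma)\}$. If $U(\sigma)>1$, then $f_\sigma$ is Lipschitz and vanishes at $0$, so it lies in $\mathcal H_K$.

For the reverse inequality, (3.6) shows that on a cell $I\subset X_k$ the $L^1(I)$ distance from $f_\sigma$ to the constants is at least $c|\alpha_k|\ell_k$. For any $g\in\mathcal H_K$, the corresponding distance is at most $\ell_k\|g'\|_{L^1(I)}$. Summing over the cells of $X_k$ gives
$$\|f_\sigma-g\|_{L^1}+\ell_k\|g\|_K\ge c2^{-k}|\alpha_k|.$$
Taking $n=\ell_k^{-2}$ in (3.2) and using (3.5), we get $a^K(1/\sigma)\le U(\sigma)$. Lemma 3.3 yields $\beta(\sigma)\le\min\{1,U(\sigma)\}$.

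**Step 4: the minimax lower bound.** Take $T=1/(2\ell_k)$. Make the signs in $X_k$ independent and uniform, and fix the other signs. A cell $I\subset X_k$ contains no observation with probability at least $1/2$. On that event, $\omega_I$ is still uniform given the data. By (3.6), the two possible targets on $I$ differ by at least $c|\alpha_k|\phi_I$. Summing the Bayes risks over the cells gives $R_T(\sigma)\ge c2^{-k}\alpha_k^2$. By (3.5), $\gamma(\sigma)\le2U(\sigma)$.

**Step 5: the minimax upper bound.** Estimate $\omega_I$ by the sign $\hat\omega_I$ of $\sum_{t\le T}\xi_t$, where $\xi_t=\phi_I(x_t)\cos\pi y_t$ and ties give $+1$. For $I\subset X_k$,
$$|\xi_t|\le1,\qquad\mathbb E[\omega_I\xi_t]=\ell_k/24,\qquad\mathbb E\xi_t^2\le\ell_k/3.$$
Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, we have $\mathbb Ee^{-\omega_I\xi_t/16}\le1-\ell_k/768$. Thus $\Pr(\hat\omega_I\ne\omega_I)\le e^{-T\ell_k/768}$.

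Use the estimator equal to $\Theta_k(\hat\omega_I\phi_I)$ on $I$. For every $0<b<U(\sigma)$, it gives
$$R_T(\sigma)\le C\sum_k2^{-k}\ell_k^{2b}e^{-T\ell_k/768}=O(T^{-2b}).$$
Hence $\gamma(\sigma)=2U(\sigma)$. □

### 3.3. Proof of Corollary 2.1

*Proof.* By Lemma 3.3, $\theta(\sigma)>0$ exactly when $a(1/\sigma)>0$, where $a$ is $a^K$ or $a^{\mathcal P}$. By the minimum principle, the function $u$ of Lemma 3.2 is either positive everywhere or identically zero. In the first case $\{\theta>0\}=S$. In the second case this set is polar, and it is a countable union of compact sets by Lemma 3.2.

For the converse, apply Theorem 2.2 with $u=1$, or with $u=0$ and the given set $E$. □

### 3.4. Proof of Corollary 2.2

*Proof.* Theorem 2.1 shows that (a) implies (b).

Assume (b). Since $w$ is conformal near $J$, we may write $F=v\circ w$ outside a polar set, with $v$ superharmonic near $J'=w(J)$. The cases $v\equiv\infty$ and $|J|=0$ are immediate. Otherwise the local Riesz decomposition gives $v=\int\mathcal G(\cdot,\xi)\,d\nu(\xi)+h$ on a neighborhood $D\Subset\mathbb H$ of $J'$. Here $\nu$ is finite and compactly supported in $\mathbb H$, and $h$ is harmonic near $\overline D$. Subtracting a constant from $F$, assume $h\le0$ on $\overline D$.

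Let $\varpi$ be the harmonic measure of $J'$ in $\mathbb H\setminus J'$, extended by $1$ on $J'$. It is continuous and superharmonic, and $\max_{\partial D}\varpi<1$. For large $c$, the function $h+c$ is positive on $D$ and exceeds $c\varpi$ near $\partial D$. The function equal to $\min(h+c,c\varpi)$ in $D$ and to $c\varpi$ elsewhere is therefore nonnegative and superharmonic on $\mathbb H$. It equals $h+c$ on $J'$. Add the Green potential of $\nu$ and apply Theorem 2.2 to half the sum. □

### 3.5. Proof of Theorem 2.3

*Proof.* Let $u$ be the function from Section 3.1. For each of the three exponents, every $\sigma'\in S_A$ outside a polar set satisfies
$$u(1/\sigma')>\frac A{18}\,u(1/\tau).\tag{3.7}$$

(i) For a small $\delta>0$ depending only on $L$, define
$$\chi(\zeta)=\tfrac1{100}\log\zeta+\delta\zeta+2\sqrt{\delta\zeta},\qquad\zeta\in\mathbb H.$$
We claim that $\chi(\mathbb H)\subset\Omega_L$. Put $p=|\delta\zeta|^{1/2}$ and $t=\frac1{100}\log|\zeta|$. If $p^2\le10^{-5}$, then
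$$|\operatorname{Im}\chi|\le\pi/200+p^2+2p<1/40.$$
Otherwise $t>R_0\ge2$, provided $\delta$ is small enough. In that case $\operatorname{Re}\chi\ge t+\sqrt2p>R_0$, and
$$(\operatorname{Re}\chi)^2>t+1+p^2+2p\ge|\chi|.$$
This proves the claim, so $u\circ\chi$ is superharmonic on $\mathbb H$.

The map $\chi$ increases from $(0,\infty)$ onto $\mathbf R$. On $\chi^{-1}([0,\infty))$ we have $\chi'\asymp1$. Thus $\chi^{-1}(s)\asymp1+s$ for $s\ge0$, with constants depending only on $L$. Put $x_1=\chi^{-1}(1/\tau)$ and $x_2=\chi^{-1}(2/\sigma)$. Then $x_2\asymp1/\sigma$ and $x_1/x_2\asymp q$.

By (3.7) and Lemma 3.6, the points $x=\chi^{-1}(1/\sigma')$ with $\sigma'\in S_A$ form a set of measure at most $C\sigma^{-1}e^{-cAq}$. For $\sigma'\in[\sigma/2,\sigma]$ we have $|d\sigma'/dx|\le C\sigma^2$, which proves (i).

(ii) Use instead $\chi(\zeta)=\frac1{100}\log\zeta$, which maps $\mathbb H$ into $\Sigma$. Now $x_1\ge1$ and $x_2=e^{200/\sigma}$. Since $q\le1$, the same argument applies.

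(iii) Put $w_0=w(\sigma/2)\ge2/\sigma$. Apply Theorem 2.2 with $E=\emptyset$ and $u=\mathcal G(\cdot,w_0)/(20A)$. All three exponents then satisfy
$$\tfrac13\min(1,U)\le\theta\le3U.$$
Since $w(\tau)/w_0\le q/\sqrt2$ and $q\le1$, we have $\mathcal G(w(\tau),w_0)\le2q$. In particular, $9AU(\tau)<1$.

For $\sigma'\in(\sigma/2,\sigma]$, the inequality $w_0-w(\sigma')\le2/\sigma-1/\sigma'$ gives
$$\mathcal G(w(\sigma'),w_0)\ge\log\frac{\sigma}{2\sigma'-\sigma}.$$
Consequently $\min\{1,U(\sigma')\}>9AU(\tau)$ whenever $0<\sigma'-\sigma/2<\frac\sigma2e^{-18Aq}$. All these scales belong to $S_A$. □

## 4. Discussions

- In [2], the exponent in (1.2) is a hypothesis. Corollary 2.1 identifies exactly the sets of scales on which that hypothesis can hold. Guo, Christmann and Shi [4] obtain optimal or nearly optimal online rates from a source condition on the conditional mean, by making the scale grow with $T$. Related batch and distributed results are [3, 5]. Theorem 2.1 also transfers information in the opposite direction: if the robust targets can be learned at polynomial rates on a non-polar set of finite scales, so can the conditional mean. Kalogridis [6] gives sharp rates for a fixed loss with noise independent of the inputs. Our results describe what can happen without that independence. The statements about $\gamma$ cover all estimators, including the deep networks suggested in [2].

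- The closest mathematical precedent is the theorem of Lelong [8] and Sathaye [9]. It says that the convergence sets of divergent power series in two variables are exactly the countable unions of compact polar sets; see also Ma and Neelon [10]. Pérez-Marco [11] used the same kind of dichotomy in small divisor problems. The dichotomy argument and the use of polynomials that are small on polar sets come from this tradition. The subharmonicity of the logarithm of a norm is also classical. What we add is the uniform continuation of the pseudo-Huber target in the scale, its application to approximation errors and minimax risks, and the distributions with prescribed exponents.

- The dichotomy fails for Huber's piecewise quadratic loss. Take $M=1$ and a small smooth function $\alpha\ge0$ that is positive exactly on $(1/4,1/2)$. Let $h$ be odd and equal to $-\alpha''/2$ on $(0,1]$. Huber's score at scale $\sigma$ integrates against $h$ to $\alpha(\sigma)$. Let $x$ be uniform on $[0,1]$, with conditional densities $\frac12(1+\omega(x)h(y))$, where $\omega$ ranges over all Borel sign functions. For $\sigma\notin(1/4,1/2)$ the target is zero. For $\sigma\in(1/4,1/2)$ it is a fixed nonzero multiple of $\omega$, and the minimax risk does not tend to zero.

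- Our exponents concern a fixed scale, each with its own target $f_\sigma$, whereas [2] also lets $\sigma$ decrease with $T$. One consequence does hold at every sample size. Let $\tilde R_T(\sigma)$ be the minimax mean squared $L^2$ error for $f_\sigma$. The function $-2\log(N_T^{\mathcal P}(m_s)/3)$ is nonnegative and superharmonic. So the proofs of Theorem 2.3(i) and (ii) apply to $\theta(\sigma)=\log(9M^2/\tilde R_T(\sigma))$, with constants independent of $T$.

## 5. Conclusions

For bounded outputs, we have characterized the sets of fixed pseudo-Huber scales that admit polynomial learning rates. We have also characterized the possible minimax exponents on compact ranges of finite scales, up to polar sets and an additive constant. For regular conditional densities, we have found the sharp tradeoff between the size of an improvement and the measure of the set of scales that achieve it.

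Three questions remain. Without regularity, the constants in Theorem 2.3(ii) are exponential in $M/\sigma$, and we do not know whether this is necessary. For general kernels, Theorem 2.1 determines $\beta$ and $r$ only within constant factors. Finally, the examples use a Sobolev kernel, and it would be interesting to know which exceptional sets occur for the Gaussian kernel.
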